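# Decidability and Complexity of Similarity-based Reasoning in Shallow Qualified Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The scheme $SQLP(\mathcal R,\mathcal D)$ of Caballero, Rodríguez-Artalejo and Romero-Díaz extends logic programming with qualification values from a lattice $\mathcal D$ and with degrees of resemblance $\mathcal R$ between symbols. We determine the cost of combining these features in *shallow* programs and goals, a class that contains Datalog and alternating tree automata. With qualification alone, or with a similarity relation used at a single threshold, solvability is in EXPTIME.

Fix any qualification domain and a finite signature with a constant and a constructor of arity at least two. Fix a proximity relation $\mathcal R$ that gives the top degree only to identical symbols, and a finite set of permitted values that includes the top value and selects every cut of $\mathcal R$. We prove that if the cuts of $\mathcal R$ are $k$ nested equivalence relations, then goal solvability and inclusion of ground solution sets are $k$-EXPTIME-complete. In every other case both problems are undecidable. For similarity relations with rational values in $[0,1]$ that are part of the input, both are TOWER-complete. The lower bounds need only one clause with a non-linear head.

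## 1. Introduction

Two lines of research have brought approximate reasoning into *Logic Programming* ($LP$). The first goes back to van Emden [11], who attached an attenuation factor to each clause. Rodríguez-Artalejo and Romero-Díaz [19] turned his proposal into the scheme $QLP(\mathcal D)$, in which the interval $[0,1]$ is replaced by an arbitrary *qualification domain* $\mathcal D$. The second is *Similarity-based Logic Programming* ($SLP$), as presented by Sessa [21]. Here clauses remain classical, but different symbols may match to a degree given by a similarity relation in the sense of Zadeh [24]. Once a threshold is fixed, $SLP$ amounts to classical $LP$ over equivalence classes of symbols.

Caballero, Rodríguez-Artalejo and Romero-Díaz [4] merged the two lines into the scheme $SQLP(\mathcal R,\mathcal D)$ and allowed similarity degrees in any qualification domain. Their main theorem translates each program $\mathcal P$ into an equivalent $QLP(\mathcal D)$ program $S_{\mathcal R}(\mathcal P)$. They noticed that repeated variables in clause heads are the delicate point. A fact of the form $sim(Z,Z)$ already defeats one of Sessa's transformations, and $S_{\mathcal R}(\mathcal P)$ needs a new recursive predicate to handle it. Later work also gave up transitivity, moving from similarity to *proximity* relations [5, 14].

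This leaves open whether similarity adds real power to qualification, and whether the generalizations of Zadeh's notion are harmless. Unrestricted programs cannot settle these questions, since they are Turing complete from the start. We therefore study *shallow* programs. These are Datalog programs over ground terms, together with clauses that define unary predicates by inspecting one constructor. They combine the two standard decidable kinds of logic program, namely deductive databases [9] and regular types [13]. All the example source programs of [4] are shallow.

The answer depends only on the *cuts* of $\mathcal R$, that is, on the relations "to resemble each other at least to degree $\lambda$". We assume a finite signature with a constant and a constructor of arity at least two, and that only identical symbols have the top degree. For shallow programs and goals we prove the following.

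- For every $\mathcal D$, solvability and inclusion of ground solution sets are $k$-EXPTIME-complete if the cuts are $k$ nested equivalence relations, and undecidable otherwise (Theorem 4). Here attenuation values and thresholds come from a fixed finite set that contains the top value and selects all cuts.
- Over $[0,1]$ the same holds for arbitrary rational values and goals with one atom. Thus each further similarity degree costs exactly one exponential. If the similarity relation is part of the input, the problems are TOWER-complete (Theorem 5).
- Solvability is in EXPTIME if $\mathcal R$ is the identity, if heads are linear, or if a similarity relation is used at one threshold without attenuation (Proposition 2).

So the relations that preserve decidability are exactly those whose cuts behave like the cuts of Zadeh's relations. One failure of transitivity, or one pair of incomparable cuts, is enough to lose it. Even over $[0,1]$, no elementary-time transformation reduces similarities to qualifications within the shallow class.

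The closest earlier results concern tree automata with tests between brother subterms [1, 3, 7, 8]. The role of nested relations has a precedent in games and synthesis with imperfect information [12, 17, 18]. Subsection 6.2 discusses both and says which ideas we borrow.

Section 2 introduces domains, relations and cuts. Section 3 defines shallow programs and the decision problems. Section 4 gives the decision procedure and Section 5 the lower bounds. Section 6 states the classification and its consequences, and Section 7 concludes.

## 2. Qualification Domains and Proximity Relations

### 2.1 Qualification Domains

**Definition 1.** A *qualification domain* $\mathcal D=\langle D,\sqsubseteq,\bot,\top,\circ\rangle$ is a lattice with extreme points $\bot\ne\top$ and an associative, commutative, monotonic operation $\circ$ such that
$$d\circ\top=d,\qquad d\circ\bot=\bot,\qquad d\circ(e\sqcap e')=(d\circ e)\sqcap(d\circ e').$$

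It follows that $d\circ e\sqsubseteq e$. The definition in [4] has one more axiom, a strict version of this inequality, which we never need. The main examples are certainty degrees $\mathcal U=\langle[0,1],\le,0,1,\times\rangle$, costs $\mathcal W=\langle[0,\infty],\ge,\infty,0,+\rangle$, and products such as $\mathcal U\times\mathcal W$.

### 2.2 Proximity Relations and Their Cuts

Throughout the paper, $CS$ is a finite set of constructors that includes a constant $o$ and a symbol $g$ of arity at least two.

**Definition 2.** A *proximity relation* is a symmetric map $\mathcal R:CS\times CS\to D$ with value $\bot$ on symbols of different arities, such that $\mathcal R(f,f')=\top$ if and only if $f=f'$. It is a *similarity relation* if moreover $\mathcal R(f,f')\sqcap\mathcal R(f',f'')\sqsubseteq\mathcal R(f,f'')$ for all $f,f',f''$.

The condition that distinct symbols never have degree $\top$ is often called *strictness*. It is part of our definition, and so is assumed in all results.

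We extend $\mathcal R$ to terms and atoms as in [4]. Variables and predicate symbols resemble only themselves. The degree of two expressions of the same shape is the meet of the degrees of corresponding symbols. For different shapes it is $\bot$.

**Definition 3.** For $\lambda\neq\bot$, the *cut* of $\mathcal R$ at $\lambda$ is $E_\lambda=\{(f,f')\mid\lambda\sqsubseteq\mathcal R(f,f')\}$. We call $\mathcal R$ *nested* if its cuts are equivalence relations and are totally ordered by inclusion. A finite set $V\subseteq D\setminus\{\bot\}$ is *adequate* if $\top\in V$ and every cut equals $E_\lambda$ for some $\lambda\in V$.

There are finitely many cuts, so adequate sets exist. The cut $E_\top$ is the identity. All cuts are transitive exactly when $\mathcal R$ is a similarity relation. For ground terms, write $t\approx_E t'$ if $t$ and $t'$ have the same shape and corresponding symbols are related by $E$. Then $\lambda\sqsubseteq\mathcal R(t,t')$ if and only if $t\approx_{E_\lambda}t'$.

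**Example 1.** Let $CS$ consist of $nil$, $cons$ and four animals, and give degree $\bot$ to all pairs of distinct symbols not mentioned.

1. Over $\mathcal U$, take $\mathcal R_1(lynx,cat)=0.8$ and $\mathcal R_1(pig,boar)=0.7$, as in [4]. This relation is nested and has three cuts. In general, a similarity relation over $\mathcal U$ is nested and has one cut for each of its non-zero values, including $1$.
2. Over $\mathcal U\times\mathcal W$, take $\mathcal R_2(lynx,cat)=(0.8,2)$ and $\mathcal R_2(pig,boar)=(0.7,1)$. This is a similarity relation with two incomparable cuts.
3. Over $\mathcal U$, take $\mathcal R_3(lynx,cat)=\mathcal R_3(cat,pig)=0.5$. Its cut at $0.5$ is not transitive.

## 3. Shallow Similarity-based Qualified Programs

### 3.1 Programs and Inference

A *program* $\mathcal P$ is a finite set of clauses $H\xleftarrow{e}B_1,\dots,B_m$, where $e\ne\bot$ is the *attenuation value*. The *linearization* $(H_\ell,S)$ of $H$ is obtained by replacing each repeated occurrence of a variable $X$ by a fresh variable $X'$ and putting the condition $X\sim X'$ into $S$. The head is *linear* if $S$ is empty.

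We use the inference rule of [4], which also makes sense without transitivity. Given a clause as above, an atom $H'$ and a ground substitution $\theta$, put
$$\delta=\mathcal R(H_\ell,H')\sqcap\operatorname{glb}\{\mathcal R(X\theta,X'\theta)\mid (X\sim X')\in S\}.$$
The rule is
$$\frac{B_1\theta\,\sharp\,d_1\quad\cdots\quad B_m\theta\,\sharp\,d_m}{H'\theta\,\sharp\,d}\qquad\text{if }\ \bot\ne d\sqsubseteq e\circ(\delta\sqcap d_1\sqcap\dots\sqcap d_m).$$
We write $\mathcal P\vdash A\sharp d$ for derivability. A *goal* $G$ is a list $A_1\sharp\lambda_1,\dots,A_m\sharp\lambda_m$ of atoms with *thresholds* $\lambda_i\ne\bot$. Its *solutions* are the ground substitutions $\theta$ for its variables such that $\mathcal P\vdash A_i\theta\sharp\lambda_i$ for all $i$.

Proofs in [4] may contain variables. Replacing these by $o$ gives a ground proof, so solvability is the same in both presentations. Degrees between predicate symbols are also allowed in [4]. They would only add further heads in Definition 6, and we leave them out.

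### 3.2 Shallow Programs and Their Decision Problems

**Definition 4.** A term is *simple* if it is a variable or is ground. An atom is simple if its arguments are. A clause is *shallow* if its body atoms are simple and its head is either simple or of the form $p(f(t_1,\dots,t_r))$ with $t_1,\dots,t_r$ simple. A program is shallow if its clauses are, and a goal is shallow if its atoms are simple.

Recursion, predicate arities, local variables and repeated variables are unrestricted. The restriction on constructors cannot simply be dropped. Heads such as $p(f(X,Y),X)$, or body atoms such as $sim(Z,f(X,Y))$, allow any logic program to be flattened, which makes even the classical problem undecidable.

**Example 2.** The following program is shallow. Here and below, an arrow without a label has attenuation $\top$.

```
sim(Z,Z) <-
tame(nil) <-        tame(cons(cat,L))  <- tame(L)
wild(nil) <-        wild(cons(lynx,L)) <- wild(L)
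```

Under $\mathcal R_1$, the goal $tame(X)\sharp1,\ wild(Y)\sharp1,\ sim(X,Y)\sharp0.8$ is solved by a list of cats and a list of lynxes of equal length. The first two atoms see a difference that the third ignores. All our lower bounds rest on this effect.

**Definition 5.** Fix $\mathcal D$, $CS$, $\mathcal R$ and an adequate set $V$. An *instance* $(\mathcal P,G)$ is a shallow program and a shallow goal whose attenuation values and thresholds lie in $V$. *Solvability* asks whether an instance has a solution. *Inclusion* asks, for two instances with the same goal variables, whether every solution of the first is a solution of the second.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPTIME consists of the problems decidable in time $\exp_k(n^{O(1)})$, and hardness refers to polynomial-time reductions. TOWER consists of the problems decidable in time $\exp_{e(n)}(1)$ for an elementary function $e$, and hardness refers to elementary reductions [20].

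An instance is unsolvable exactly when its solutions are included in those of the same goal under the empty program. It therefore suffices to prove lower bounds for solvability.

## 4. Reducing Nested Similarities to Finite Structures

### 4.1 A Program Transformation

We first remove the qualification values and keep the cuts. A *crisp program* is a finite set of classical clauses of two kinds:
$$p(X_1,\dots,X_r)\leftarrow body\quad(\textit{flat}),\qquad p(f(X_1,\dots,X_r))\leftarrow body\quad(\textit{constructor}).$$
Bodies consist of atoms over variables and of constraints $X\approx_E Y$. Variables range over ground terms, and the semantics is the least model.

Let $M$ be the submonoid of $(D,\circ,\top)$ generated by $V$ and the values of $\mathcal R$. For $\lambda\in V$ and $\mu\in M$ with $\lambda\sqsubseteq\mu$, the set
$$\beta(\lambda,\mu)=\{d\in M\mid\lambda\sqsubseteq\mu\circ d\}$$
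is called a *budget*. It contains the values that still meet threshold $\lambda$ after attenuation by $\mu$. For $e\in\beta=\beta(\lambda,\mu)$, put $\beta/e=\{d\in M\mid e\circ d\in\beta\}$. This is the budget $\beta(\lambda,\mu\circ e)$. Put also $E(\beta)=\{(f,f')\mid\mathcal R(f,f')\in\beta\}$.

**Lemma 1.** *There are finitely many budgets, and every $E(\beta)$ is a cut.*

*Proof.* Let $M$ have $r$ generators. For $x\in\mathbb N^r$, let $\mu_x$ be their product with exponents $x$. For each $\lambda\in V$, the set $\{x\mid\lambda\not\sqsubseteq\mu_x\}$ is upward closed, so by Dickson's lemma it has finitely many minimal elements. Let $b$ bound their coordinates. Truncating the coordinates of $x$ at $b$ does not affect whether $\lambda\sqsubseteq\mu_{x+y}$, for any $y$. Hence $\beta(\lambda,\mu_x)$ depends only on $\lambda$ and the truncated vector.

Now let $\nu$ be the meet of the values of $\mathcal R$ that lie in $\beta=\beta(\lambda,\mu)$. Distributivity gives $\lambda\sqsubseteq\mu\circ\nu$. Hence $\nu\ne\bot$, and by monotonicity $E(\beta)=E_\nu$. ∎

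For fixed $\mathcal D$, $\mathcal R$ and $V$, the budgets and the operations on them that we need form a finite table, which can be built into an algorithm. No effectiveness assumption on $\mathcal D$ is required.

**Definition 6.** The crisp program $Q(\mathcal P,G)$ has a predicate $p^\beta$ for each predicate $p$ and budget $\beta$, and consists of the following clauses.

1. For each ground term $u=f(u_1,\dots,u_r)$ occurring in $\mathcal P$ or $G$, each cut $E$ and each $(f,f')\in E$:
$$near_{u,E}(f'(X_1,\dots,X_r))\leftarrow near_{u_1,E}(X_1),\dots,near_{u_r,E}(X_r).$$
2. For each clause $H\xleftarrow{e}B_1,\dots,B_m$ and each budget $\beta\ni e$, with $E=E(\beta/e)$, start from
$$H_\ell^{\beta}\leftarrow\{X\approx_E X'\mid (X\sim X')\in S\},\ B_1^{\beta/e},\dots,B_m^{\beta/e}.$$
Replace each maximal ground subterm $u$ by a fresh variable $Y$. Add $near_{u,E}(Y)$ to the body if that occurrence was in the head, and $near_{u,E_\top}(Y)$ otherwise. If a constructor $f$ remains in the head, take one copy of the clause, with $f'$ in place of $f$, for each $(f,f')\in E$.
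3. The clause $ans(\overline X)\leftarrow A_1^{\beta(\lambda_1,\top)},\dots,A_m^{\beta(\lambda_m,\top)}$, where $\overline X$ lists the goal variables. Ground terms are removed as in item 2.

**Lemma 2.** *In the least model of $Q(\mathcal P,G)$, the predicate $ans$ holds exactly of the solutions of $(\mathcal P,G)$.*

*Proof.* By induction on $u$, $near_{u,E}(t)$ holds if and only if $u\approx_E t$. We claim that for every ground atom $A$ and every representation $\beta=\beta(\lambda,\mu)$ of a budget,
$$A^\beta\text{ holds}\iff\mathcal P\vdash A\sharp d\text{ for some }d\text{ with }\lambda\sqsubseteq\mu\circ d.$$
In an inference step, $\delta$ is a finite meet of degrees between symbols. By distributivity, the inequality
$$\lambda\sqsubseteq\mu\circ e\circ(\delta\sqcap d_1\sqcap\dots\sqcap d_m)$$
is equivalent to three conditions: $e\in\beta$, each of those degrees lies in $\beta/e$, and $\lambda\sqsubseteq(\mu\circ e)\circ d_i$ for all $i$. The inequality also implies $e\circ(\delta\sqcap d_1\sqcap\dots\sqcap d_m)\ne\bot$.

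The first two conditions are exactly what item 2 requires of the head. The third is the right-hand side of the claim for the premises, with budget $\beta(\lambda,\mu\circ e)=\beta/e$. Both directions follow by induction on derivations. Finally take $\mu=\top$, and note that a derivable value may be lowered to any value other than $\bot$. ∎

### 4.2 Spaces and Their Types

Fix a crisp program $Q$ whose constraints use only a chain $E_1\subseteq\dots\subseteq E_k$ of cuts that are equivalence relations, where $E_1$ is the identity. Write $\approx_j$ for $\approx_{E_j}$.

**Definition 7.** A *space* is a set $A$ with equivalence relations ${\approx_1}\subseteq\dots\subseteq{\approx_k}$, the first being equality, in which each point has a *colour*, that is, a set of unary predicates of $Q$. A *homomorphism* $h:A\to B$ preserves every $\approx_j$, and the colour of $h(a)$ includes that of $a$. The *closure* $cl(A)$ is the least set of facts over $A$ that contains the facts given by the colours and is closed under the flat clauses of $Q$. The space is *closed* if $cl(A)$ has no further unary facts.

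By induction on derivations, a homomorphism maps $cl(A)$ into $cl(B)$. We write $A\rightleftarrows B$ if there are homomorphisms in both directions, and $A\uplus B$ for the disjoint union. A class of $\approx_j$ is called a *$j$-class*, and $[a]_j$ is the $j$-class of $a$. The whole space counts as the only $(k+1)$-class.

**Definition 8.** Let $m\ge1$. The *$m$-type* of a $1$-class is the colour of its point. The $m$-type of a $(j+1)$-class $C$ is the function that assigns to each $\tau$ the number of $j$-classes of $m$-type $\tau$ in $C$, truncated at $m$. The *$m$-description* of a tuple $\bar a$ consists of the $m$-types of all $[a_i]_j$ and of the triples $(i,i',j)$ with $a_i\approx_j a_{i'}$, for $j\le k$.

In particular, a space has an $m$-type. By induction on $j$, $m$-types determine $1$-types.

**Lemma 3.**

1. *Suppose $A$ and $B$ have the same $1$-type, and the possibly empty tuples $\bar a$ and $\bar b$ have the same $1$-description. Then some homomorphism $A\to B$ maps $\bar a$ to $\bar b$.*
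2. *If $A$ and $B$ have the same $m$-type, then each tuple of length at most $m$ in $A$ has the $m$-description of some tuple in $B$.*

*Proof.* For item 1, take $j=k,\dots,1$ in turn. Assign to each $j$-class of $A$ a $j$-class of $B$ of the same type, inside the class already assigned to the $(j+1)$-class that contains it. One exists because those two $(j+1)$-classes have the same type. To $[a_i]_j$ assign $[b_i]_j$, which is consistent because the descriptions agree. At $j=1$ we obtain the homomorphism.

For item 2, proceed in the same way with the classes $[a_i]_j$ only, but choose distinct images for distinct classes. At most $m$ classes of any one type are needed, so this is possible. ∎

The *$m$-reduct* of a finite space is obtained as follows. For $j=1,\dots,k$, in each $(j+1)$-class, delete all but $m$ of the $j$-classes of any $m$-type that occurs more than $m$ times. This does not change the $m$-type of any remaining class or of the space.

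Call $n\ge1$ a *weight* of $Q$ if three conditions hold:

- $Q$ has size at most $2^n$;
- all arities, and the number of variables in each clause, are at most $n$;
- at most $2^n$ different colours occur in closed spaces.

Put $t_1=2^n$ and $t_{j+1}=(n+1)^{t_j}$. All spaces whose types we count below take their colours from closed spaces. For $m\le n$, their $j$-classes have at most $t_j$ possible $m$-types, and their $m$-reducts have at most $(nt_k)^k$ points.

### 4.3 The Decision Procedure

For a space $A$, define a space $\Phi(A)$ as follows. Its points are the expressions $f(\bar a)$ with $f\in CS$ and $\bar a$ in $A$. We put $f(\bar a)\approx_j f'(\bar a')$ if $(f,f')\in E_j$ and $a_i\approx_j a_i'$ for all $i$. First give $f(\bar a)$ each predicate $p$ such that $p(f(\bar a))$ is the head of an instance of a constructor clause whose body holds in $cl(A)$. Then add to the colours all unary facts in the closure of the resulting space.

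The space $\Phi(A)$ is closed. A homomorphism $h:A\to B$ induces the homomorphism $f(\bar a)\mapsto f(h\bar a)$ from $\Phi(A)$ to $\Phi(B)$.

Let $T_0=\emptyset$ and $T_{i+1}=\Phi(T_i)$. The points of $T_i$ are the ground terms of height at most $i$, where constants have height $1$. By induction, the inclusions $T_i\to T_{i+1}$ are homomorphisms. Let $T$ be the space of all ground terms, each with the union of its colours.

By induction on $i$, every fact in $cl(T_i)$ follows from $Q$. The union of the sets $cl(T_i)$ is closed under both kinds of clause. Hence it equals $cl(T)$ and is the least model of $Q$. Moreover $\Phi(T)=T$, because the colours of $\Phi(T)$ hold in the least model and include those of every $\Phi(T_i)$.

**Lemma 4.** *Let $A_0=\emptyset$, let $A_{i+1}$ be the $1$-reduct of $\Phi(A_i)$, and put $K=A_{t_k}$. Then $K\rightleftarrows T$.*

*Proof.* Lemma 3(1) and induction give $A_i\rightleftarrows T_i$. It remains to map $T$ into $T_{t_k}$.

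Let $\Theta_i$ be the set of $1$-types of the $k$-classes of $T_0,\dots,T_i$. These sets increase and have at most $t_k$ elements, so $\Theta_{i+1}=\Theta_i$ for some $i\le t_k$. By Lemma 3(1), each $k$-class of $T_{i+1}$ maps to a $k$-class of some $T_{i'}$ with $i'\le i$, and hence into $T_i$. No relation links different $k$-classes, so these maps combine into a homomorphism $T_{i+1}\to T_i$. Applying $\Phi$ repeatedly and composing shows that every $T_l$ maps to $T_i$.

Each $k$-class of $T$ is finite, since its terms have the same shape. It therefore appears with its final colours in some $T_l$, and so maps to $T_i$. Combining these maps gives $T\to T_i\to T_{t_k}$. ∎

This suffices for solvability. For inclusion we must also know which facts fail, and for that we compute the $n$-type of $T$. Let $\Psi(A)$ be the subspace of $\Phi(A\uplus K)$ formed by the points $f(\bar a)$ with $\bar a$ in $A$.

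**Lemma 5.** *If finite spaces $A$ and $B$ have the same $n$-type, then so do $\Psi(A)$ and $\Psi(B)$.*

*Proof.* For $j\le k$, define the *$j$-profile* of $f(\bar a)$ to be the $E_j$-class of $f$ together with the part of the $n$-description of $\bar a$ that concerns levels $j,\dots,k$. It is constant on each $j$-class. Let the $(k+1)$-profile be empty. We show by induction on $j$ that $j$-classes of $\Psi(A)$ or $\Psi(B)$ with the same $j$-profile have the same $n$-type. The case $j=k+1$ is the lemma.

For $j=1$, the two points are $f(\bar a)$ and $f(\bar b)$, where $\bar a$ and $\bar b$ have the same description. Lemma 3(1) gives homomorphisms sending $\bar a$ to $\bar b$ and back. Extend them by the identity on $K$ and apply $\Phi$. This shows that the colours are equal.

Now let $j<k$, and let $C$ be the $(j+1)$-class of $f(\bar a)$. A $j$-class in $C$ is given by an $E_j$-class inside the $E_{j+1}$-class of $f$ and, for each $i$, a $j$-class inside $[a_i]_{j+1}$. A $j$-profile prescribes the class of the symbol, which arguments share a $j$-class, and the types of these classes. So the number of $j$-classes in $C$ with a given profile is a product of factors
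$$N(N-1)\cdots(N-e+1).$$
There is one factor for each distinct class $L$ among the $[a_i]_{j+1}$ and each type $\tau$. Here $N$ is the number of $j$-classes of type $\tau$ in $L$, and $e\le n$ is the number of distinct such classes that the profile demands.

The factor is $1$ if $e=0$, and it is at least $n$ if $e\ge1$ and $N\ge n$. Its truncation at $n$ is therefore determined by $\min(N,n)$, which is recorded in the type of $L$. Truncations of sums and products are determined by those of their operands. Hence the profile of $C$ determines, up to $n$, how many $j$-classes of each profile it contains. By the induction hypothesis it determines the type of $C$.

For $j=k$ the same count applies to each $E_k$-class of symbols, with $L$ the whole of $A$ or $B$. ∎

**Proposition 1.** *Given $Q$ and a weight $n$, one can decide in time $(2|CS|\,n\,t_k)^{O(kn^2)}$ whether a predicate is non-empty in the least model, and whether one predicate is included in another. For fixed $k$ and $|CS|\le2^n$, this time is $\exp_k(n^{O(1)})$.*

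*Proof.* Compute $K$. Let $S_i$ be the subspace of $T$ formed by the terms of height at most $i$, with their colours in $T$. It is a union of $k$-classes of $T$. By Lemma 4 there are therefore homomorphisms $S_i\uplus K\rightleftarrows T$ that fix $S_i$ pointwise. Applying $\Phi$ and using $\Phi(T)=T$ gives $\Psi(S_i)=S_{i+1}$.

Let $B_0=\emptyset$, and let $B_{i+1}$ be the $n$-reduct of $\Psi(B_i)$. By Lemma 5, $B_i$ has the $n$-type of $S_i$. The space $S_{i+1}$ arises from $S_i$ by adding whole $k$-classes, so these types form a non-decreasing sequence of vectors in $\{0,\dots,n\}^{t_k}$. By Lemma 5 again, the sequence is constant after its first repetition. Hence $B=B_{nt_k}$ has the $n$-type of $T$.

By Lemma 3(2), the tuples of length at most $n$ in $B$ and in $T$ have the same descriptions. By Lemma 3(1), tuples with the same description satisfy the same predicates in $cl(B)$ and $cl(T)$. Both questions can thus be answered in $cl(B)$.

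There are $O(nt_k)$ iterations. Each handles spaces with at most $|CS|\,(2(nt_k)^k)^n$ points. The closure of a space with $s$ points is computable in time polynomial in $|Q|\,(s+1)^n$. This gives the bound. ∎

**Theorem 1.** *If $\mathcal R$ is nested with $k$ cuts and $V$ is adequate, then solvability and inclusion for shallow instances are in $k$-EXPTIME.*

*Proof.* By Lemma 1, $Q(\mathcal P,G)$ is computable in polynomial time and has polynomial weight. For inclusion, take the union of the two crisp programs, with their predicates renamed apart. Apply Lemma 2 and Proposition 1. ∎

## 5. Reducing Computations to Similarities

### 5.1 Trees and Links

Write $\langle t,t'\rangle$ for $g(t,t',o,\dots,o)$, and $\hat f$ for $f(o,\dots,o)$. Let $\Lambda$ be a finite set of ground terms, called *labels*.

A *tree* is either $o$ or a *node* $\langle a,\langle t_0,t_1\rangle\rangle$, where $a\in\Lambda$ and $t_0,t_1$ are trees. *Branches* are words over $\Lambda\times\{0,1\}$. The only branch of $o$ is the empty word. The branches of the node above are the words $(a,d)w$, where $d$ is a *direction* and $w$ is a branch of $t_d$. The root has depth $0$. A tree is *$E$-linked at depth $i$* if $t_0\approx_E t_1$ at every node of depth $i$.

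Trees related by $\approx_E$ have the same shape and $\approx_E$-related labels. This gives the following property.

> **(Flip)** Let a tree be $E$-linked at depth $i$, and let $w$ be a branch of length greater than $i$. Then there is a branch of the same length whose directions differ from those of $w$ exactly at depth $i$, and whose labels are $\approx_E$-related to those of $w$, position by position.

**Lemma 6.** *One can construct in polynomial time shallow clauses with attenuation $\top$ that define the following predicates.*

1. *Given a nondeterministic finite automaton $\mathcal N$ over $\Lambda\times\{0,1\}$, a predicate $ok$ such that $ok(t)\sharp\top$ is derivable if and only if $t$ is a tree with no branch accepted by $\mathcal N$.*
2. *Given a period $\ell$ in unary, predicates $link_i$ for $0\le i<\ell$ such that, for every tree $t$ and $\lambda\ne\bot$, $link_i(t)\sharp\lambda$ is derivable if and only if $t$ is $E_\lambda$-linked at all depths congruent to $i$ modulo $\ell$.*

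*The clauses have no local variables, and the only non-linear head is $sim(Z,Z)$.*

*Proof.* With attenuation $\top$, an atom is derivable at $\lambda$ exactly when it has a proof in which every step satisfies $\lambda\sqsubseteq\delta$. For $\lambda=\top$ this is classical derivability.

For item 1, we may assume that $\mathcal N$ has one initial state, called $ok$, and that each state has a successor on each letter. Take the fact $q(o)$ for every non-accepting state $q$. For every state $q$ and label $a$, take
$$q(\langle a,Y\rangle)\leftarrow q_a(Y),\qquad q_a(\langle X_0,X_1\rangle)\leftarrow\{q'(X_d)\mid q\xrightarrow{(a,d)}q'\}.$$
By induction on $t$, $q(t)$ holds if and only if $t$ is a tree with no branch accepted from $q$.

For item 2, take the facts $sim(Z,Z)$ and $link_i(o)$, and the clauses
$$\begin{aligned}
link_i(\langle X,Y\rangle)&\leftarrow link_i'(Y),\\
link_i'(\langle X_0,X_1\rangle)&\leftarrow link_{i-1}(X_0),\,link_{i-1}(X_1)\qquad(i>0),\\
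link_0'(\langle X_0,X_1\rangle)&\leftarrow sim(X_0,X_1),\,link_{\ell-1}(X_0),\,link_{\ell-1}(X_1).
\end{aligned}$$
The atom $sim(t,t')\sharp\lambda$ is derivable if and only if $t\approx_{E_\lambda}t'$. The other heads are linear, so their variables are bound to the actual subterms of the atom being derived. The constant $o$ cannot match a pair. The claim follows by induction on the tree. ∎

A goal can therefore ask for a tree that has prescribed periodic links and whose branches all satisfy prescribed regular conditions.

### 5.2 Nested Relations

Let $\mathcal R$ have the cuts $E_1\subsetneq\dots\subsetneq E_k$, all of them equivalence relations. Given $n\ge2$, put $N_0=n$ and $N_j=N_{j-1}2^{N_{j-1}}$, so that $N_j\ge\exp_j(n)$. We first show how a small automaton can measure the distance $N_{k-1}$ along a branch.

*Records.* For $1\le j<k$, choose $(f_j,f_j')\in E_{j+1}\setminus E_j$. Then $\hat f_j\approx_i\hat f_j'$ if and only if $i>j$. A *record* is a tuple $(\gamma,r_1,\dots,r_{k-1})$, where $\gamma$ belongs to a finite alphabet $\Gamma$ and each *track* $r_j$ consists of four bits. We write a record as a label using nested pairs. The letters of $\Gamma$ are written as terms of pairwise different heights, and the bits of $r_j$ as $\hat f_j$ or $\hat f_j'$. Thus:

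> **(Hide)** Two records are $\approx_{j+1}$-related if and only if they agree on $\gamma$ and on all $r_i$ with $i>j$.

*Rounds.* We require each branch to consist of *rounds* $0,\dots,L-1$ of $k$ nodes each, where $L$ may depend on the branch. The first $k-1$ nodes of a round have label $o$. If the direction at the $j$-th of them is $1$, the round has a *$j$-mark*. The last node of round $x$ carries a record $(\gamma(x),r_1(x),\dots,r_{k-1}(x))$, and its direction is called $dir(x)$.

For $1\le j<k$, we also require the tree to be $E_{j+1}$-linked at the depths congruent to $j-1$ modulo $k$. By (Flip) and (Hide), the $j$-marks of a branch can then be changed at will without changing $L$, $\gamma$, $dir$, the other marks, or the tracks $r_i$ with $i>j$.

*Rulers.* Let $1\le j<k$ and $N=N_{j-1}$. The *ruler* $\rho_j$ is the following infinite sequence of quadruples of bits $(s,b,c,z)$. At position $x=vN+i$ with $0\le i<N$:

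- $s=1$ if and only if $i=0$;
- $b$ is bit $i$ of $v$, counting from the least significant bit;
- $c=1$ if and only if bits $0,\dots,i-1$ of $v$ are all $1$;
- $z=1$ if and only if $N_j$ divides $x$.

It starts with $(1,0,1,1)$, has $s=b=0$ at positions $1,\dots,N-1$, and satisfies
$$c(x+1)=s(x+1)\lor(c(x)\land b(x)),\qquad z(x+1)=s(x+1)\land c(x)\land b(x),\tag{1}$$
$$s(y)=s(x),\qquad b(y)=b(x)\oplus c(x)\tag{2}$$
for $y=x+N$. These conditions determine each entry from earlier ones. So any finite sequence that satisfies them is a prefix of $\rho_j$.

*Spans.* The *$0$-spans* of a branch are the pairs $(x,\min(x+n,L))$ with $x<L$. For $j\ge1$, a branch has a *$j$-span* only if it has exactly one $j$-mark. If the mark is in round $x$, the span is $(x,y)$, where $y$ is the first later round in which the $z$-bit of $r_j$ is $1$, or $y=L$ if there is none.

For each $1\le j<k$ and each branch with exactly one $j$-mark, say in round $x_0$, we impose four conditions on the track $r_j$.

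- **(R1)** $r_j(x_0)=(1,0,1,1)$.
- **(R2)** Equations (1) hold for $x_0\le x<L-1$.
- **(R3)** If $(x_0,y)$ is a $(j-1)$-span, then $s=b=0$ strictly between $x_0$ and $y$.
- **(R4)** Equations (2) hold for each $(j-1)$-span $(x,y)$ with $x\ge x_0$ and $y<L$.

A tree that meets the requirements on rounds and links and satisfies (R1)–(R4) is called *ruled*.

**Lemma 7.** *In a ruled tree, the following hold for $0\le j<k$.*

1. *For each branch and each of its rounds $x$, some branch has a $j$-span starting at $x$ and has the same $L$, the same $\gamma$, and the same marks and tracks of index greater than $j$.*
2. *Every $j$-span has the form $(x,\min(x+N_j,L))$.*

*Proof.* Both items are immediate for $j=0$. For $j\ge1$, item 1 follows by changing the $j$-marks so that only round $x$ has one.

We prove item 2 by induction on $j$. Take a branch with exactly one $j$-mark, in round $x_0$, and let $x_0\le x<L$. By item 1 for $j-1$ and the induction hypothesis, some branch with the same $j$-mark and the same track $r_j$ has the $(j-1)$-span $(x,\min(x+N_{j-1},L))$. Conditions (R3) and (R4) for that branch are thus statements about the track $r_j$ of the original branch. Letting $x$ vary and using (R1) and (R2), we see that $r_j(x_0),\dots,r_j(L-1)$ satisfies all the conditions that determine $\rho_j$. Its $z$-bits therefore give the stated span. ∎

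**Theorem 2.** *If $\mathcal R$ is nested with $k$ cuts and $V$ is adequate, then solvability of shallow instances is $k$-EXPTIME-hard.*

*Proof.* By [6], every language in $k$-EXPTIME is accepted by an alternating Turing machine in space $\exp_{k-1}(|w|^{O(1)})$. Fix such a one-tape machine. We may assume that each configuration has two successors, reached by *moves* $0$ and $1$, and that each state is existential, universal or accepting. Rejection is an endless loop.

The *winning* configurations form the least set that contains the accepting ones, the existential ones with a winning successor, and the universal ones whose successors are both winning. An input is accepted when its initial configuration is winning.

Given $w$, choose $n\ge|w|+2$, polynomial in $|w|$, such that the machine stays within $N-1$ cells, where $N=N_{k-1}$. Write a configuration as a *block* of $N$ letters from an alphabet $\Delta$: a separator $\diamond$ followed by the cells, with the state attached to the scanned cell. There are functions $next_0,next_1:\Delta^3\to\Delta$ that compute each letter of a successor from the letter in the same place and its two neighbours. They return $\diamond$ when the middle argument is $\diamond$.

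Take $\Gamma=\Delta\times\{0,1\}$ and write $\gamma(x)=(\sigma(x),mv(x))$. We ask for a ruled tree whose branches satisfy the following conditions, where $\sigma(-1)=\diamond$.

- **(M1)** The word $\sigma$ starts with $\diamond$ and the input $w$, with the initial state on the first cell. Only blanks follow until the next $\diamond$ or the end. An accepting state occurs after the last $\diamond$.
- **(M2)** If $\sigma(x+1)\ne\diamond$, then $mv(x+1)=mv(x)$. If $\sigma(x+1)=\diamond$ and a universal state has occurred since the previous $\diamond$, then $mv(x+1)=dir(x)$.
- **(M3)** Let $(x,y)$ be a $(k-1)$-span. If $x=0$, no $\diamond$ occurs strictly between $x$ and $y$. If $y<L$, then $\sigma(y)=next_{mv(y)}(\sigma(x-1),\sigma(x),\sigma(x+1))$.

An automaton can detect a violation of any of the branch conditions by guessing the rounds involved and remembering a bounded number of labels. Beyond that, it only has to compare with $w$ and to count $n$ rounds for $0$-spans. It can be built in time polynomial in $n$ and $2^k$. By Lemma 6, with period $k$, the required trees are the solutions of
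$$ok(X)\sharp\top,\quad link_0(X)\sharp\lambda_2,\quad\dots,\quad link_{k-2}(X)\sharp\lambda_k,$$
where $\lambda_j\in V$ satisfies $E_{\lambda_j}=E_j$. It remains to show that such a tree exists if and only if $w$ is accepted.

Suppose that the tree exists. By Lemma 7, the conclusions of (M3) hold on every branch for all pairs $(x,\min(x+N,L))$. By induction on rounds, using (M1) and (M2), $\sigma$ is then a prefix of $C_0C_1C_2\cdots$. Here $C_0$ is the initial configuration, and $C_i$ is the successor of $C_{i-1}$ under move $mv(iN)$.

Assume that $C_0$ is not winning, and walk down the tree as follows. At the last round of a universal configuration that is not winning, let $dir$ be a move to a successor that is not winning. Elsewhere take direction $0$. By (M2), no configuration on the resulting branch is winning. This contradicts the last part of (M1).

Conversely, suppose that $C_0$ is winning. For each winning existential configuration, fix a move to a configuration that enters the inductive definition at an earlier stage. Let $\gamma$ spell out the play that uses these moves and takes its universal moves from $dir$, as in (M2). End the branch after the first accepting block. Stages decrease along a play, so the tree is finite. The values of $\gamma$ and $L$ do not depend on the marks.

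Put $r_j(x)=\rho_j(x-x_0)$ if the first $j$-mark is in a round $x_0\le x$, and $r_j(x)=(0,0,0,0)$ otherwise. Each label depends only on earlier directions, so this defines a tree. The two subtrees below the $j$-th node of a round, for $j<k$, differ only in track $r_j$. They are linked as required by (Hide). All $j$-spans have the form $(x,\min(x+N_j,L))$, so (R1)–(R4) and (M1)–(M3) hold. ∎

### 5.3 Relations That Are Not Nested

The two ways in which a relation can fail to be nested yield the same pattern.

**Lemma 8.** *If $\mathcal R$ is not nested, there are cuts $E,F$ and ground terms $a_0,a_1,a_*,b_0,b_1,b_*$ such that*
$$a_0\not\approx_E a_1,\qquad b_0\approx_E b_*\approx_E b_1,\qquad b_0\not\approx_F b_1,\qquad a_0\approx_F a_*\approx_F a_1.$$

*Proof.* Suppose a cut $E$ contains $(f,f')$ and $(f',f'')$ but not $(f,f'')$. Take $F=E$, $a_0=b_0=\hat f$, $a_*=b_*=\hat f'$ and $a_1=b_1=\hat f''$.

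Otherwise there are incomparable cuts $E$ and $F$. Choose $(f,f')\in F\setminus E$ and $(h,h')\in E\setminus F$. Take $a_0=a_*=\hat f$, $a_1=\hat f'$, $b_0=b_*=\hat h$ and $b_1=\hat h'$. ∎

**Theorem 3.** *If $\mathcal R$ is not nested and $V$ is adequate, then solvability of shallow instances is undecidable.*

*Proof.* Consider deterministic Turing machines with a one-way infinite tape that never stop and never fall off the left end. It is undecidable whether such a machine, started on the blank tape, visits only finitely many cells. Indeed, a machine can simulate another, visit a new cell after each simulated step, and stay in place once the simulation halts.

Given such a machine, write configurations as words of any finite length, with the state attached to the scanned cell. Encode the letters by binary words of a common length $\ell$ in which every bit is doubled. Let $C\subseteq\{0,1\}^*$ be the regular set of codes of configurations. Two words in $C$ of equal length never differ in exactly one position. For $u,v\in C$ of equal length, write $u\Rightarrow v$ if $v$ is the successor of $u$. Say that $u$ *overflows* if the head is about to leave its last cell to the right.

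Take $E$, $F$ and the six terms from Lemma 8. We ask for a tree that is $F$-linked at even depths and $E$-linked at odd depths. Each branch must have length $2n+1$, for some positive multiple $n$ of $\ell$. Its labels must be $o$, except for the last, which is a pair $\langle a,b\rangle$ with $a\in\{a_0,a_1,a_*\}$ and $b\in\{b_0,b_1,b_*\}$. Let the directions be $d_0,\dots,d_{2n}$, and put $u=d_0d_2\cdots d_{2n-2}$ and $v=d_1d_3\cdots d_{2n-1}$. We further require:

- **(U1)** If $u\in C$, then $a\in\{a_0,a_1\}$. If $v\in C$, then $b\in\{b_0,b_1\}$.
- **(U2)** If $u\Rightarrow v$ and $a=a_1$, then $b=b_1$. If $u=v\in C$ and $b=b_1$, then $a=a_1$.
- **(U3)** If $u$ codes an initial configuration, then $a=a_1$. If $u$ overflows, then $a=a_0$.

A branch interleaves $u$ and $v$ letter by letter, so these conditions are effectively regular. By Lemma 6, the existence of such a tree is an instance of solvability.

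Suppose that the tree exists. By (Flip), all branches have the same length $2n+1$, and all pairs $(u,v)$ of words of length $n$ occur. Fix $u\in C$. Changing one bit of $v$ replaces $a$ by an $\approx_E$-related term. Both terms lie in $\{a_0,a_1\}$ by (U1), so they are equal. Thus $a=a(u)$ does not depend on $v$. Symmetrically, $b=b(v)$ does not depend on $u$ when $v\in C$.

Let $I$ be the set of $u\in C$ of length $n$ with $a(u)=a_1$. If $u\in I$ and $u\Rightarrow v$, then (U2) gives $b(v)=b_1$ on the branch $(u,v)$, and then $a(v)=a_1$ on the branch $(v,v)$. So $I$ is closed under steps. By (U3), it contains the initial configuration and no overflowing one. Hence the machine stays within $n/\ell$ cells.

Conversely, suppose that it stays within $n/\ell$ cells. Put $a(u)=a_1$ if $u$ codes a reachable configuration, $a(u)=a_0$ for the other $u\in C$, and $a(u)=a_*$ for $u\notin C$. Define $b(v)$ in the same way. The complete tree with last labels $\langle a(u),b(v)\rangle$ satisfies (U1)–(U3).

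If $v$ and $v'$ differ in one bit, at least one of them lies outside $C$, so $b(v)\approx_E b(v')$. This gives the links at odd depths. The links at even depths below $2n$ follow symmetrically. At depth $2n$ both subtrees are $o$. ∎

## 6. The Cost of Similarity

### 6.1 The Classification

Theorems 1, 2 and 3 together give the main result.

**Theorem 4.** *Let $\mathcal D$ be any qualification domain, and let $CS$ be finite, with a constant and a symbol of arity at least two. Let $\mathcal R$ be a (strict) proximity relation and $V$ an adequate set of values. For shallow programs and goals with values in $V$:*

1. *if $\mathcal R$ is nested with $k$ cuts, then solvability and inclusion are $k$-EXPTIME-complete;*
2. *otherwise both problems are undecidable.*

*The lower bounds hold for programs without attenuation or local variables whose only non-linear head is $sim(Z,Z)$.*

**Corollary 1.** *Shallow solvability is decidable for all $\mathcal D$-valued similarity relations and adequate sets if and only if $\mathcal D$ is totally ordered.*

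*Proof.* Over a total order, every similarity relation is nested. If $d$ and $d'$ are incomparable, give two disjoint pairs of constants the degrees $d$ and $d'$, and all other pairs of distinct symbols the degree $\bot$. This is a similarity relation with incomparable cuts $E_d$ and $E_{d'}$. ∎

Over $\mathcal U$ the set of values need not be fixed.

**Theorem 5.** *Let $\mathcal D=\mathcal U$, let $\mathcal R$ have rational values, and allow arbitrary rational attenuation values and thresholds, written in binary. Solvability and inclusion for shallow programs and goals are:*

1. *$k$-EXPTIME-complete for each fixed similarity relation with $k$ non-zero values;*
2. *TOWER-complete if the signature (with arities in unary) and the similarity relation are part of the input;*
3. *undecidable for each fixed proximity relation that is not transitive.*

*The lower bounds hold for goals with a single atom.*

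*Proof.* For the upper bounds, let $s$ be the size of the input together with $CS$ and $\mathcal R$. Let $V$ consist of the non-zero values that occur there. Represent the budget $\beta(\lambda,\mu)$ by the number $\lambda/\mu\in(0,1]$. It does no harm if several numbers represent the same budget.

Each element of $V$ other than $1$ lies between $2^{-s}$ and $1-2^{-s}$. A product $\mu\ge\lambda$ therefore has at most $s2^s$ factors other than $1$. So there are $2^{O(s^2)}$ such numbers, and $Q(\mathcal P,G)$ can be computed in exponential time. Its clauses have $O(s)$ variables.

Add the clauses $p^x(X)\leftarrow p^y(X)$ for all unary $p$ and all budgets $x\le y$. By the claim in the proof of Lemma 2, the least model does not change. A colour of a closed space is now determined by the largest budget present for each $p$, and by polynomially many further predicates. Hence the program has polynomial weight. Proposition 1 gives the upper bound in item 1. Since $k\le s$, it also gives the upper bound in item 2.

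The lower bounds in items 1 and 3 are Theorems 2 and 3. For item 2, consider a language decided in time $\exp_{e(|w|)}(1)$, with $e$ elementary. Given $w$, take $k=e(|w|)+2$ and $n=|w|+2$. Besides $o$ and $g$, use constants $f_j,f_j'$ with $\mathcal R(f_j,f_j')=1/(j+1)$ for $1\le j<k$, and give all other pairs of distinct symbols degree $0$. This similarity relation has $k$ cuts. The reduction of Theorem 2 takes time polynomial in $n$ and $2^k$, which is elementary.

Finally, all the goals constructed have the form $p_1(X)\sharp\lambda_1,\dots,p_m(X)\sharp\lambda_m$. Put $\lambda=\min_i\lambda_i$, and add the clauses
$$q(X)\leftarrow q_1(X),\dots,q_m(X),\qquad q_i(X)\xleftarrow{\lambda/\lambda_i}p_i(X),$$
with new predicates $q,q_i$. The goal $q(X)\sharp\lambda$ has the same solutions. ∎

The growth in complexity needs three ingredients at once: resemblance between distinct symbols, a non-linear head, and more than one effective threshold.

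**Proposition 2.** *For fixed $\mathcal R$, in the setting of Theorem 4 or Theorem 5, solvability is in EXPTIME in each of the following cases:*

1. *$\mathcal R$ is the identity, as in $QLP(\mathcal D)$;*
2. *all heads are linear;*
3. *$\mathcal R$ is a similarity relation, all attenuation values are $\top$, and all thresholds in the goal are equal, as in $SLP$.*

*Proof.* In case 1 there is only one cut. In case 2, $Q(\mathcal P,G)$ contains no constraints. In both cases Proposition 1 applies with $k=1$.

For case 3 we use the quotient construction of [21]. Let $\lambda$ be the threshold, and let $\pi$ replace each symbol by a fixed representative of its $E_\lambda$-class. Applying $\pi$ to a proof of $A\sharp\lambda$ gives a classical proof of $\pi A$ from $\pi\mathcal P$.

Conversely, suppose that $\pi A$ has a classical proof. We may assume that it uses only representatives. Let its last step use the instance $(\pi H)\theta=\pi A$. Bind the variables of $H_\ell$ to the corresponding subterms of $A$, and bind the local variables as $\theta$ does. This gives a step with conclusion $A$ and $\lambda\sqsubseteq\delta$, whose premises are mapped by $\pi$ to the classical premises. By induction, $\mathcal P\vdash A\sharp\lambda$. Case 3 thus reduces to case 1. ∎

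**Corollary 2.** *No transformation computable in elementary time maps every shallow $SQLP(\mathcal R,\mathcal U)$ instance, given with its similarity relation, to a shallow $QLP(\mathcal U)$ instance that is solvable exactly when the original is. If $\mathcal R$ is not nested, no computable transformation maps the instances of Theorem 4, preserving solvability and unsolvability, into any class with decidable solvability.*

*Proof.* Shallow $QLP(\mathcal U)$ instances can be decided in exponential time, even with the signature in the input, by the proof of Theorem 5 with $k=1$. A TOWER-hard problem is not elementary. The second claim follows from Theorem 3. ∎

### 6.2 Comparison to Related Approaches

*Program transformations.* The transformation $S_{\mathcal R}$ of [4] preserves shallowness except in its clauses for the auxiliary predicate $\sim$, whose heads have the form $f(\overline X)\sim f'(\overline Y)$. The reduction of $SLP$ to multi-adjoint programs in [16] uses clauses of the same kind. Corollary 2 shows that every efficient reduction of $SQLP$ to $QLP$ must leave the shallow class. Sessa's quotient program [21] stays in the class, but it handles only one threshold. A related difficulty is reported in the first version of [5]: goal solving based on Sessa's unification algorithm can miss solutions when clauses are attenuated.

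*Constraints without recursion.* Dundua, Kutsia, Marin and Pau [10] solve constraints over several similarity relations. Kuncak and Rinard [15] decide the first-order theory of structural subtyping, which also compares terms of equal shape symbol by symbol. Neither setting has recursively defined predicates. Theorem 3 shows that very restricted recursion suffices for undecidability when the cuts are not nested.

*Tree automata.* Bogaert and Tison [3] proved emptiness decidable for automata with equality and disequality tests between brothers. Barguñó et al. [1] allow such tests, and global ones, modulo one flat equational theory, which covers a single cut of a similarity relation. Two particular combinations of tests are also known to be decidable. Comon-Lundh, Jacquemard and Perrin [7] combine brother tests with tests for equal shape on an auxiliary memory. They also show that arbitrary regular relations as tests lead to undecidability. Creus and Godoy [8] combine brother tests with comparisons of heights.

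Theorem 4 treats any number of cuts, allows arbitrary Datalog recursion over them, and gives the exact complexity for every relation. We know of no earlier classification of this kind. The counting in Lemma 5 is a nested form of the idea in [3] that it suffices to count terms up to the maximal arity. The types of Definition 8 are the usual back-and-forth invariants of nested equivalence relations.

*Imperfect information.* It is known that hierarchical information tends to give decidable, non-elementary problems, and incomparable information undecidable ones. This was found for games by Peterson and Reif [17], for distributed synthesis in [12, 18], and for quantified temporal logic in [2]. That pattern suggested Theorem 4. The two mutually blind answers in the proof of Theorem 3 are an idea from that literature. The rulers of Subsection 5.2 adapt the yardsticks of Stockmeyer [23] and of Sistla, Vardi and Wolper [22]. Our setting has neither negation nor quantification over labellings, and their role is taken by similar brother subterms.

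### 6.3 An Example

We return to Example 1, and use rational values over $\mathcal U$ and an adequate set over $\mathcal U\times\mathcal W$. With no similarities, shallow solvability is EXPTIME-complete. Declaring $lynx$ similar to $cat$ to degree $0.8$ makes it 2-EXPTIME-complete. Declaring also $pig$ similar to $boar$ changes nothing if the degree is again $0.8$. With degree $0.7$, which gives $\mathcal R_1$, the problem is 3-EXPTIME-complete. If the two pairs also receive costs that rank them in the opposite order, as in $\mathcal R_2$, it is undecidable. It is undecidable for $\mathcal R_3$ as well.

## 7. Conclusions

We have classified solvability and inclusion for shallow $SQLP(\mathcal R,\mathcal D)$ programs and goals. The classification covers every qualification domain, every adequate set of values, and every strict proximity relation on a finite signature with a constant and a constructor of arity at least two. The problems are decidable exactly when the cuts are nested equivalence relations, and the number of cuts is then the height of the tower of exponentials. Similarities can be reduced to qualifications, as [4] proved. For shallow programs, however, the combination is non-elementarily harder than either feature alone.

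Some cases remain outside the classification: signatures with only constants and unary symbols, relations that give degree $\top$ to distinct symbols, and upper bounds for goals with arbitrary terms. It would also be of interest to treat semantics in which the degrees inside a term are combined by $\circ$ instead of $\sqcap$, since cuts then no longer describe the similarity of terms.

## References

[1] L. Barguñó, C. Creus, G. Godoy, F. Jacquemard and C. Vacher. Decidable classes of tree automata mixing local and global constraints modulo flat theories. *Logical Methods in Computer Science*, 9(2), 2013.

[2] R. Berthon, B. Maubert and A. Murano. Quantified CTL with imperfect information. arXiv:1611.03524, 2016.

[3] B. Bogaert and S. Tison. Equality and disequality constraints on direct subterms in tree automata. In *STACS'92*, LNCS 577, pages 161–171, 1992.

[4] R. Caballero, M. Rodríguez-Artalejo and C.A. Romero-Díaz. Similarity-based reasoning in qualified logic programming. In *PPDP'08*, 2008. Revised edition, arXiv:1008.3867.

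[5] R. Caballero, M. Rodríguez-Artalejo and C.A. Romero-Díaz. A transformation-based implementation for CLP with qualification and proximity. *Theory and Practice of Logic Programming*, 14(1):1–63, 2014. First version, arXiv:1009.1976.

[6] A.K. Chandra, D.C. Kozen and L.J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

[7] H. Comon-Lundh, F. Jacquemard and N. Perrin. Visibly tree automata with memory and constraints. *Logical Methods in Computer Science*, 4(2:8), 2008.

[8] C. Creus and G. Godoy. Tree automata with height constraints between brothers. In *Rewriting and Typed Lambda Calculi*, LNCS 8560, 2014.

[9] E. Dantsin, T. Eiter, G. Gottlob and A. Voronkov. Complexity and expressive power of logic programming. *ACM Computing Surveys*, 33(3):374–425, 2001.

[10] B. Dundua, T. Kutsia, M. Marin and C. Pau. Constraint solving over multiple similarity relations. In *FSCD'20*, 2020.

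[11] M.H. van Emden. Quantitative deduction and its fixpoint theory. *Journal of Logic Programming*, 3(1):37–53, 1986.

[12] B. Finkbeiner and S. Schewe. Uniform distributed synthesis. In *LICS'05*, pages 321–330, 2005.

[13] T. Frühwirth, E. Shapiro, M.Y. Vardi and E. Yardeni. Logic programs as types for logic programs. In *LICS'91*, pages 300–309, 1991.

[14] P. Julián-Iranzo and C. Rubio-Manzano. Proximity-based unification theory. *Fuzzy Sets and Systems*, 262:21–43, 2015.

[15] V. Kuncak and M. Rinard. Structural subtyping of non-recursive types is decidable. In *LICS'03*, pages 96–107, 2003.

[16] J. Medina, M. Ojeda-Aciego and P. Vojtáš. Similarity-based unification: A multi-adjoint approach. *Fuzzy Sets and Systems*, 146:43–62, 2004.

[17] G.L. Peterson and J.H. Reif. Multiple-person alternation. In *FOCS'79*, pages 348–363, 1979.

[18] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. In *FOCS'90*, pages 746–757, 1990.

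[19] M. Rodríguez-Artalejo and C.A. Romero-Díaz. Quantitative logic programming revisited. In *FLOPS'08*, LNCS 4989, pages 272–288, 2008.

[20] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 8(1), 2016.

[21] M.I. Sessa. Approximate reasoning by similarity-based SLD resolution. *Theoretical Computer Science*, 275(1–2):389–426, 2002.

[22] A.P. Sistla, M.Y. Vardi and P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theoretical Computer Science*, 49:217–237, 1987.

[23] L.J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[24] L.A. Zadeh. Similarity relations and fuzzy orderings. *Information Sciences*, 3(2):177–200, 1971.
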